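# The Limits of Data Augmentation for Robust Contextual Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the Wasserstein distributionally robust optimization (DRO) model of contextual optimization can be solved from $T$ independent draws of its nominal distribution. For strongly convex costs, Li, Liu and Zhang (2024) state an $O(1/\sqrt T)$ bound on the squared error of their data augmentation algorithm, although the non-robust problem admits the rate $1/T$. We prove that no algorithm can improve their exponent: it is already optimal for one quadratic cost that satisfies their convergence assumptions. We then determine the minimax rate for smooth, strongly convex costs. The model has Euclidean transport cost, fixed labels, a compact convex covariate set, and a radius $\rho$ that is at most a fixed fraction of the diameter bound. The rate is $1/T+\sqrt{\rho^3/T}$ if the cost is concave in the covariates, and $1/T+\min\{\rho^2,\sqrt{\rho/T}\}$ without concavity. Given exact inner maximization, a restarted data augmentation algorithm attains both rates, with no logarithmic or dimension-dependent factor. Both rates change regime at $\rho\asymp T^{-1/3}$. Below this radius, concave problems are solvable at the non-robust rate, and for general costs it is minimax optimal not to augment at all.

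## 1. Introduction

In contextual optimization, a decision maker observes covariates $X$ and then takes a decision whose cost depends on an unobserved parameter $Y$. A common approach fits a policy $f(\theta;X)$ by minimizing the expectation of
$$\ell(\theta;x,y):=c(f(\theta;x);y).$$
To guard against errors in the nominal distribution $Q$ of $(X,Y)$, one instead solves
$$\min_{\theta\in\Theta}F_\rho(\theta),\qquad F_\rho(\theta):=\sup_{P:\,W_d(P,Q)\le\rho}\mathbb E_P[\ell(\theta;X,Y)],\tag{1}$$
where $W_d$ is a Wasserstein distance. We write $\theta_R$ for the minimizer.

Li, Liu and Zhang (2024) proposed data augmentation based stochastic gradient descent (DA-SGD) for this model. Each iteration draws a point from $Q$, perturbs it adversarially, and updates both $\theta$ and the multiplier $\gamma$ of the transport budget. Their analysis combines sample access to an arbitrary $Q$, an unsquared Euclidean transport cost, and a strongly concave inner problem. For costs that are strongly convex in $\theta$, their Corollary 2 states that $\mathbb E\|\theta_T-\theta_R\|^2=O(1/\sqrt T)$.

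This bound raises two questions. The first is whether it can be improved to $O(1/T)$. Such an improvement looks routine, because $F_\rho$ is strongly convex and the multiplier adds only one scalar variable. The second is how the best rate depends on the radius, since the rate $1/T$ must return as $\rho\to0$.

We answer both questions under Assumptions 1 and 2 of Section 3.1, which require compact convex sets, a smooth and strongly convex cost, and a radius of at most $1/16$ of the diameter bound. The contributions are as follows.

- **The exponent cannot be improved.** On a fixed quadratic cost satisfying the convergence assumptions of Li et al., every learner has worst-case squared error of order at least $\sqrt{\rho^3/T}$ for all large $T$. The same cost shows that their exponents for the dual objective gap and for online regret are optimal.
- **The exact rate for concave costs.** If the cost is concave in $x$, the minimax excess robust risk and squared error are both of order $1/T+\sqrt{\rho^3/T}$. A restarted DA-SGD with exact inner maximization attains this rate. For small radii this is faster than any learner can close the dual gap, which is at least of order $\sqrt{\rho/T}$.
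- **The exact rate without concavity.** The rate becomes $1/T+\min\{\rho^2,\sqrt{\rho/T}\}$. The slow term already appears for the squared loss on an interval.
- **The cause of the slow rate.** For smooth, strongly concave costs, the rate $O(1/T)$ returns if the support constraint never binds.

Section 2 reviews related work. Section 3 describes the model and the algorithm, and Section 4 states the results. Section 5 presents the hard examples, and Section 6 concludes. All proofs are in the Appendix, and none relies on a result of Li et al.

## 2. Literature Review

Decision rules for contextual optimization were popularized by Ban and Rudin (2019). Their robust versions rest on Wasserstein duality (Blanchet and Murthy 2019, Gao and Kleywegt 2023, Zhang et al. 2025).

Several stochastic gradient methods use this duality. Sinha et al. (2018) keep the multiplier fixed, so they solve a penalized problem. Blanchet et al. (2022) also update the multiplier, and theirs is the closest fast-rate result. They treat affine rules, quadratic transport costs, unconstrained perturbations and small radii. Under a nondegeneracy condition they prove joint strong convexity in the decision and the multiplier, which gives the usual strongly convex rate. Chen et al. (2026a) study the same excess robust risk as we do, for convex losses and streaming data. Their bound is a term of order $T^{-1/2}$, up to logarithms, plus the average Wasserstein error of the empirical measures.

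On the statistical side, Lee and Raginsky (2018) bound the excess robust risk at rate $T^{-1/2}$ through entropy integrals. Bartl et al. (2021) and Blanchet and Shapiro (2023) compare robust and non-robust solutions as the radius vanishes. Lower bounds are known for ordinary stochastic convex optimization (Agarwal et al. 2012) and for divergence-based DRO (Duchi and Namkoong 2021, Levy et al. 2020).

We borrow several ideas. Restarting with doubled epochs follows Hazan and Kale (2014). The observation that a Lagrangian maximizer is optimal for the budget it spends is due to Everett (1963). Chen et al. (2026b) combine it with bisection on the Wasserstein multiplier. Square-root sensitivity of solutions is a classical phenomenon in degenerate parametric programs (Bonnans and Shapiro 2000).

The present work goes beyond these studies in two ways. First, it gives lower bounds showing that strong convexity does not yield a fast rate for (1). Second, it matches them in the sample size, the radius and the regularity constants. To our knowledge, the two rates and the threshold $T^{-1/3}$ are new.

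## 3. Restarted DA-SGD Framework for DRO

### 3.1 Preliminaries on the Robust Formulation

Let $\xi=(x,y)\in\Xi=\mathcal X\times\mathcal Y$. All norms are Euclidean. As in Li et al., the transport cost is $d(\xi,\xi')=\|x-x'\|$ if $y=y'$, and $+\infty$ otherwise. The distance $W_d(P,Q)$ is the infimum of the expected cost over couplings of $P$ and $Q$.

**Assumption 1.** The sets $\Theta,\mathcal X,\mathcal Y$ are compact subsets of Euclidean spaces. The sets $\Theta$ and $\mathcal X$ are convex, $\mathcal X$ has diameter at most $D$, and $0<\rho\le D/16$.

**Assumption 2.** The functions $\ell,\nabla_\theta\ell,\nabla_x\ell$ are continuous, $\ell$ is $\lambda$-strongly convex in $\theta$, and
$$\|\nabla_\theta\ell\|\le G,\qquad\|\nabla_x\ell\|\le B,\qquad\|\nabla_\theta\ell(\theta;x,y)-\nabla_\theta\ell(\theta;x',y)\|\le L\|x-x'\|.$$
The constants are positive, with $G\ge LD$ and $B\ge L^2D/\lambda$.

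The last two inequalities can always be met by enlarging $G$ and $B$. They are equalities for $\frac12(\theta-x)^2$ on an interval of length $D$. The next assumption is used only where stated.

**Assumption 3.** The function $\ell$ is concave in $x$.

A *problem* consists of $\ell,\Theta,\Xi$ and $\rho$. A *learner* knows the problem and sees $Q$ only through $T$ independent draws. It may randomize and use unlimited computation. We measure its output by the excess robust risk $\mathcal E$, which by strong convexity and Lipschitz continuity satisfies
$$\frac\lambda2\|\theta-\theta_R\|^2\le\mathcal E(\theta):=F_\rho(\theta)-F_\rho(\theta_R)\le\frac{2G^2}\lambda.\tag{2}$$

For $\gamma\ge0$, let $u(\theta,\gamma;\xi)$ be a measurable maximizer of $\ell(\theta;x+u,y)-\gamma\|u\|$ subject to $x+u\in\mathcal X$. For $r\ge0$, define the dual objective and the spent budget by
$$H_r(\theta,\gamma)=\gamma r+\mathbb E_Q\big[\ell(\theta;x+u,y)-\gamma\|u\|\big],\qquad R(\theta,\gamma)=\mathbb E_Q\|u\|,$$
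where $u=u(\theta,\gamma;\xi)$. Weak and strong duality, recalled in Appendix A, give
$$F_r(\theta)\le H_r(\theta,\gamma),\qquad F_\rho(\theta)=\min_{0\le\gamma\le B}H_\rho(\theta,\gamma).\tag{3}$$

Finally, put
$$\varepsilon_n=\sqrt{D/(\rho n)}.$$
This is the relative accuracy with which $n$ samples determine a spent budget of size $\rho$.

### 3.2 Restarted Data Augmentation Algorithm

The algorithm has a concave version, used under Assumption 3, and a general version. Both assume that $u(\theta,\gamma;\xi)$ is computed exactly.

In the concave version we take $\ell$ to be strictly concave in $x$. If it is not, we fix $x_0\in\mathcal X$ and run the algorithm on $\ell-\frac\nu2\|x-x_0\|^2$, where $\nu=\min\{B/D,\,G^2/(\lambda TD^2)\}$. This replaces $B$ by $2B$ and changes $F_\rho$ by at most $G^2/(2\lambda T)$, so it affects only universal constants below.

> **Algorithm 1 (Restarted DA-SGD).** Choose any $\bar\theta\in\Theta$. For $n=1,2,4,\dots$ with $4n\le T$, run the following epoch. Return the final $\bar\theta$.
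>
> 1. Set $\theta_1=\bar\theta$ and $\alpha=64/(\lambda n)$.
> 2. Choose the type of the epoch.
>    - *Concave version.* If $\varepsilon_n>1$, the epoch is **plain**. Otherwise it is **calibrated**, with $\beta=\alpha L^2/\varepsilon_n$. In that case, draw fresh samples $\xi'_1,\dots,\xi'_n$ and define
>    $$\hat R(\gamma)=\frac1n\sum_{i=1}^n\|u(\theta_1,\gamma;\xi_i')\|,\qquad\hat\gamma=\min\{\gamma\ge0:\hat R(\gamma)\le\rho\}.$$
>    Find $\gamma_1\in[0,B]$ with $|\gamma_1-\hat\gamma|\le\beta D/2$ by bisection.
>    - *General version.* If $B\rho\varepsilon_n>L^2\rho^2/\lambda$, the epoch is **plain**. Otherwise it is **uncalibrated**, with $\gamma_1=0$ and $\beta=B/\sqrt{D\rho n}$.
> 3. For $t=1,\dots,n$, draw a fresh sample $\xi_t$, set $u_t=u(\theta_t,\gamma_t;\xi_t)$, and update
>    $$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\alpha\nabla_\theta\ell(\theta_t;x_t+u_t,y_t)\big),\qquad\gamma_{t+1}=\big(\gamma_t-\beta(\rho-\|u_t\|)\big)^+,$$
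>    where $\Pi_\Theta$ is the projection onto $\Theta$. A plain epoch uses $u_t=0$ and no multiplier.
> 4. Set $\bar\theta=\frac1n\sum_{t=1}^n\theta_t$.

Step 3 is the projected form of the update of Li et al. The additions are the restarts, the ratio $\beta/\alpha$, and the calibration of the multiplier. The algorithm uses at most $T$ samples and $O\big(T\log(2\lambda BT/(L^2D))\big)$ inner maximizations. Without concavity these maximizations can be expensive, so the general version is a statement about sample complexity.

## 4. Performance Limits and Guarantees

Throughout, $c_0$ and $C$ denote positive universal constants whose values may change between occurrences. The two rates are
$$\psi_{\rm con}(T)=\frac{G^2}{\lambda T}+\frac{L^2}{\lambda}\sqrt{\frac{D\rho^3}{T}},\qquad\psi_{\rm gen}(T)=\frac{G^2}{\lambda T}+\min\left\{\frac{L^2\rho^2}{\lambda},\;B\sqrt{\frac{D\rho}{T}}\right\}.$$
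Section 4.1 shows that they are minimax. Sections 4.2 and 4.3 treat empirical nominal distributions and online learning.

### 4.1 The Gap between Any Learner and the DRO Model

**Theorem 1 (Lower Bounds).** Fix any constants allowed by Assumptions 1 and 2, and any $T\ge1$.

(a) There is a problem satisfying Assumptions 1–3 on which every learner $\hat\theta$ has
$$\sup_Q\ \frac\lambda2\,\mathbb E\|\hat\theta-\theta_R\|^2\ge c_0\,\psi_{\rm con}(T).$$

(b) There is a problem satisfying Assumptions 1 and 2 on which the same holds with $\psi_{\rm gen}(T)$.

For $T\ge D/\rho$, the second terms of the two rates are forced by Examples 1 and 2 of Section 5, respectively. Their costs and supports do not depend on $T$ or $\rho$. The hard nominal distributions do depend on $T$ and $\rho$, and have at most three atoms.

Example 1 satisfies the hypotheses of Corollary 2 of Li et al. Hence no algorithm can improve the exponent in that corollary.

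To match part (a), we need to know how perturbations respond to the policy and the multiplier. In the next three lemmas, Assumptions 1 and 2 hold and $\ell$ is strictly concave in $x$. No modulus of concavity enters the bounds.

**Lemma 1 (Comparison of Perturbations).** Let $0\le\gamma<\gamma'$, $u=u(\theta,\gamma;\xi)$, $v=u(\theta',\gamma';\xi)$, and $\eta=L\|\theta-\theta'\|/(\gamma'-\gamma)$. Then
$$\big(\|u-v\|-\eta\|v\|\big)^2\le\|u\|^2-(1-\eta^2)\|v\|^2.$$

**Lemma 2 (Stability in the Radius).** For $r,r'\ge0$, the function $F_r-F_{r'}$ is Lipschitz on $\Theta$ with constant $L\sqrt{|r^2-r'^2|}$.

Call $\gamma\ge0$ a *multiplier for* $(\theta,r)$ if $R(\theta,\gamma)\le r$, with equality when $\gamma>0$. At a fixed radius, the multiplier can be very sensitive to $\theta$. It becomes stable once the radius is allowed to move slightly.

**Lemma 3 (Transfer of a Multiplier).** Let $\gamma_0$ be a multiplier for $(\theta_1,r_0)$. For every $\theta\in\Theta$ and $\varepsilon\in(0,1]$, there are $r\ge0$ and a multiplier $\gamma$ for $(\theta,r)$ such that
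$$|r-r_0|\le\varepsilon r_0,\qquad|\gamma-\gamma_0|\le L\sqrt{2/\varepsilon}\,\|\theta-\theta_1\|.$$

By Lemma 3, a calibrated epoch starts near a multiplier that is exact at $\theta_R$ for a nearby radius. Lemma 2 then bounds the price of using that radius. The algorithm therefore never needs to locate the true multiplier.

**Theorem 2 (Matching Upper Bounds).** Let Assumptions 1 and 2 hold, and let $Q$ be any distribution on $\Xi$.

(a) Under Assumption 3, the concave version of Algorithm 1 satisfies $\mathbb E\,\mathcal E(\bar\theta)\le C\psi_{\rm con}(T)$.

(b) The general version satisfies $\mathbb E\,\mathcal E(\bar\theta)\le C\psi_{\rm gen}(T)$.

(c) If all epochs are made plain, then $\mathbb E\,\mathcal E(\bar\theta)\le C\big(G^2/(\lambda T)+L^2\rho^2/\lambda\big)$.

By (2), Theorems 1 and 2 determine the minimax excess robust risk and the minimax squared error up to universal constants. Comparing the terms of the rates gives the following.

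**Corollary 1 (Critical Radius).** With $\lambda,L,G,B,D$ fixed, the minimax excess robust risk has the following order.

| | $\rho\lesssim T^{-1/2}$ | $T^{-1/2}\lesssim\rho\lesssim T^{-1/3}$ | $\rho\gtrsim T^{-1/3}$ |
|---|---|---|---|
| Assumptions 1–3 | $1/T$ | $1/T$ | $\sqrt{\rho^3/T}$ |
| Assumptions 1–2 | $1/T$ | $\rho^2$ | $\sqrt{\rho/T}$ |

In the second row, restarted SGD without augmentation is minimax optimal whenever $\rho\lesssim T^{-1/3}$.

For general costs, then, no method improves on the worst-case order of unaugmented training until it has more than about $\rho^{-3}$ samples. For smooth, strongly concave costs, the next result shows that the obstacle is the support constraint.

**Proposition 1 (Inactive Support).** Let Assumptions 1 and 2 hold, and let $\mathcal X$ have nonempty interior. Suppose that $\ell$ is $\mu$-strongly concave in $x$, that $\nabla_x\ell$ is $M$-Lipschitz in $x$, and put $K=M/\mu$. Suppose also that every $u=u(\theta,\gamma;\xi)$ satisfies the unconstrained optimality condition $\nabla_x\ell(\theta;x+u,y)\in\gamma\,\partial\|u\|$. Then the concave version, run with $\beta=5K^2L^2\alpha$, satisfies
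$$\mathbb E\,\mathcal E(\bar\theta)\le C\,\frac{G^2+K^2L^2D\rho}{\lambda T}.$$

### 4.2 Special Case 1: Empirical Nominal Distribution

Let $Q$ be the empirical distribution of $N$ observations, and take $\rho\asymp N^{-1/2}$ as in Li et al. Substitution in Theorem 2(a) gives the next bound.

**Corollary 2 (Bootstrap Budget).** Under Assumptions 1–3 with fixed constants, $T$ bootstrap draws solve (1) with expected excess robust risk $O(1/T+N^{-3/4}T^{-1/2})$. This is $O(1/T)$ for all $T\le N^{3/2}$.

For example, accuracy $1/N$ takes $O(N)$ draws, whereas a $T^{-1/2}$ bound calls for order $N^2$. Theorem 1 concerns access by sampling, so it does not restrict a method that reads the whole data set.

### 4.3 Special Case 2: Online Learning Problems

In the online setting, the choice in round $t$ depends on the first $t-1$ draws. Li et al. measure regret in the dual objective. Its expectation is $\sum_{t\le T}\mathbb E[H_\rho(\theta_t,\gamma_t)-\min H_\rho]$.

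**Proposition 2 (Dual Gap and Dual Regret).** In Example 1 with $T\ge D/\rho$, every learner that outputs $(\hat\theta,\hat\gamma)\in\Theta\times[0,\infty)$ has
$$\sup_Q\ \mathbb E\big[H_\rho(\hat\theta,\hat\gamma)-\min H_\rho\big]\ge\frac B{128}\sqrt{\frac{D\rho}T}.$$
Every online algorithm has worst-case expected dual regret at least $B\sqrt{D\rho T}/128$.

Thus the exponents in Corollaries 3 and 7 of Li et al. cannot be improved either. Proposition 2 also shows that Theorem 2(a) cannot be proved by bounding the dual gap. If only the policy is scored, the $\sqrt T$ term has a better dependence on the radius.

**Corollary 3 (Policy Regret).** Under Assumptions 1–3, the minimax value of $\sum_{t\le T}\mathbb E\,\mathcal E(\theta_t)$ is, up to universal constants,
$$\frac{G^2}\lambda\log(2T)+\frac{L^2}\lambda\sqrt{D\rho^3T}.$$

## 5. Worst-Case Examples

In both examples the label is constant and is omitted. We put $w=D/2$ and $\Theta=[-Lw/\lambda,\,Lw/\lambda]$.

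**Example 1 (Strongly Concave Cost).** Let $\mathcal X=[0,w]^2$, $b=B/4$, $\mu=L^2/(4\lambda)$, and
$$\ell(\theta;x)=\frac\lambda2\theta^2-L\theta x_2-bx_1-\frac\mu2\|x\|^2.$$

Here $|\nabla_\theta\ell|\le LD\le G$ and $\|\nabla_x\ell\|\le b+L^2w/\lambda+\mu D\le B$, so Assumptions 1–3 hold. Assumptions 1–4 of Li et al. hold too. The support is compact, the cost is quadratic, and the inner objective is $\mu$-strongly concave for every $\gamma\ge0$. The stochastic gradients are bounded, and $H_\rho$ is bounded below.

The following picture guides the proof. The adversary first pushes mass to the wall $x_1=0$, and we choose $Q$ so that this takes almost the whole budget. A learner cannot tell whether a surplus of order $\delta=\sqrt{D\rho/T}$ remains. By Pythagoras, that surplus lets a point at distance of order $\rho$ from the wall slide along it by order $\sqrt{\rho\delta}$. The optimal policy follows $x_2$, so its squared error is of order $\rho\delta=\sqrt{D\rho^3/T}$.

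**Example 2 (Squared Loss).** Let $\mathcal X=[-w,w]$, $k=B/D$, and
$$\ell(\theta;x)=\frac\lambda2\theta^2-L\theta x+\frac k2x^2.$$

Here $|\nabla_\theta\ell|\le G$ and $|\nabla_x\ell|\le L^2w/\lambda+kw\le B$, so Assumptions 1 and 2 hold. For $\lambda=L=k=1$ the cost is $\frac12(\theta-x)^2$. At any fixed radius $\rho\le D/16$, the Wasserstein-robust mean on an interval therefore has minimax root mean squared error of order $T^{-1/4}$.

## 6. Conclusions

For smooth, strongly convex costs, the exponent $1/2$ stated for DA-SGD is optimal at a fixed radius. The room for improvement lies in the dependence on the radius, and under our assumptions Theorems 1 and 2 determine it up to universal constants.

Three questions remain open. The first is the rate for other norms and Wasserstein orders, since our proofs use the unsquared Euclidean cost. The second is the sharp dependence on $K$ in Proposition 1. The third is whether $\psi_{\rm con}$ is attainable with only one inner maximization per sample.

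## Appendix A. Proofs for Section 4.1

We first recall why (3) holds, following Zhang et al. (2025). Weak duality follows by integrating the definition of $u$ against a coupling. For strong duality, mixing couplings shows that the nondecreasing function $r\mapsto F_r(\theta)$ is concave. It therefore has a supergradient $\gamma\ge0$ at $\rho$, and $\gamma\le B$ because $\gamma\rho\le F_\rho(\theta)-F_0(\theta)\le B\rho$. The law of $(x+u,y)$ lies within distance $r=R(\theta,\gamma)$ of $Q$. Hence
$$H_\rho(\theta,\gamma)\le F_r(\theta)+\gamma(\rho-r)\le F_\rho(\theta).$$

### A.1 Proof of Theorem 1

We use Le Cam's method in the following form. Let $g_0,g_1\ge0$ be functions of the learner's output with $g_0+g_1\ge S$ everywhere. Suppose that the Kullback–Leibler divergence between $Q_0$ and $Q_1$, in either direction, is at most $1/(2T)$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. Integrating $g_0+g_1$ against their minimum shows that every learner using at most $T$ draws satisfies
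$$\tfrac12\big(\mathbb E_{Q_0}g_0+\mathbb E_{Q_1}g_1\big)\ge S/4.\tag{4}$$
For $g_i(\theta)=\frac\lambda2(\theta-\theta_R(Q_i))^2$, we may take $S=\frac\lambda4(\theta_R(Q_1)-\theta_R(Q_0))^2$. We also use the Bernoulli bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$.

**The term $G^2/(\lambda T)$.** This part is standard. Take $\ell=\frac\lambda2\theta^2-G\theta y$, $\Theta=[0,G/\lambda]$ and $y\sim\mathrm{Bernoulli}(p)$. Assumptions 1–3 hold and $\theta_R=Gp/\lambda$. Under the uniform prior, the Bayes squared error for $p$ is $1/(6(T+2))$. This gives the lower bound $G^2/(12\lambda(T+2))$.

If $T<D/\rho$, the second term of each rate is at most $L^2D^2/(\lambda T^2)\le G^2/(\lambda T)$, and we are done. So assume $\varepsilon:=\varepsilon_T\le1$. Since a maximum of two numbers is at least half their sum, it remains to force the second terms.

**Part (a).** In Example 1, set
$$\tau=\frac\varepsilon2,\qquad z=\rho\sqrt{\tau/2},\qquad p_1=\frac\rho{D-\rho}\le\frac1{15},\qquad p_0=(1-\tau)p_1.$$
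Let $Q_i$ put mass $p_i$ at $(w,0)$ and mass $1-p_i$ at $(\rho/2,z)$. Then
$$\mathbb E_{Q_1}x_1=\rho,\qquad\mathbb E_{Q_0}x_1=\rho-\frac{\tau\rho}2,\qquad\mathrm{KL}(Q_0\|Q_1)\le\frac{\tau^2\rho}{D-2\rho}\le\frac1{2T}.$$

Consider $Q_0$ first. Since $\|(\rho/2,z)\|\le\rho/2+z^2/\rho=\rho/2+\tau\rho/2$, we have $\mathbb E_{Q_0}\|x\|\le\rho$. The point mass at the origin is therefore in the ball, and $F_\rho(\theta)\ge\lambda\theta^2/2$. Also $F_\rho(0)\le0$. Hence $\theta_R(Q_0)=0$.

Now consider $Q_1$, and put $\bar z=\mathbb E_{Q_1}x_2=(1-p_1)z$. For $P$ in the ball, let $m=\mathbb E_Px_1$ and $\zeta=\bar z-\mathbb E_Px_2$. The means of $P$ and $Q_1$ are within distance $\rho$, so $(\rho-m)^2+\zeta^2\le\rho^2$. Thus $m\ge\zeta^2/(2\rho)$, and
$$F_\rho(\theta)\le\frac\lambda2\theta^2-L\bar z\theta+\max_\zeta\Big\{L\theta\zeta-\frac{b\zeta^2}{2\rho}\Big\}=\frac\lambda2\theta^2-L\bar z\theta+\frac{L^2\rho}{2b}\theta^2.$$
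Moving each point to $(0,x_2)$ costs exactly $\rho$, so
$$F_\rho(\theta)\ge\frac\lambda2\theta^2-L\bar z\theta-\frac{\mu\bar z^2}{2(1-p_1)}.$$
Let $\theta^\circ=L\bar z/\lambda\in\Theta$. Inserting the two bounds into $F_\rho(\theta_R)\le F_\rho(\theta^\circ)$ gives
$$(\theta_R-\theta^\circ)^2\le\Big(\frac{L^2\rho}{\lambda b}+\frac{\mu\lambda}{L^2(1-p_1)}\Big)(\theta^\circ)^2\le\Big(\frac14+\frac{15}{56}\Big)(\theta^\circ)^2\le\frac9{16}(\theta^\circ)^2.$$
Hence $\theta_R(Q_1)\ge\theta^\circ/4\ge Lz/(5\lambda)$. By (4), the risk is at least
$$\frac{L^2z^2}{400\lambda}=\frac{L^2}{1600\lambda}\sqrt{\frac{D\rho^3}T}.$$

**Part (b).** In Example 2, define $m\in(0,\rho]$ and $a$ by
$$\frac{L^2m^2}\lambda=\min\Big\{\frac{L^2\rho^2}\lambda,\frac{B\rho\varepsilon}{12}\Big\},\qquad a=\frac{2L^2m}{k\lambda}\le2m<w.$$
Set $p_0=\rho/w\le1/8$ and $p_1=(1+\tau)p_0$, where now
$$\tau=\frac{am}{w\rho}=\frac{4L^2m^2}{\lambda B\rho}\le\frac\varepsilon3.$$
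Let $Q_i$ put mass $p_i$ at $a$ and mass $(1-p_i)/2$ at each of $\pm w$. Then $\mathrm{KL}(Q_1\|Q_0)\le\tau^2p_0/(1-p_0)\le1/(2T)$.

Under $Q_0$, splitting the interior atom equally between $\pm w$ costs $p_0w=\rho$. Thus $F_\rho(\theta)\ge\lambda\theta^2/2+kw^2/2$, while $F_\rho(0)\le kw^2/2$. Hence $\theta_R(Q_0)=0$.

Under $Q_1$, send mass $(p_1\pm m/w)/2\ge0$ from $a$ to $\pm w$. This costs $p_1w-am/w=\rho$ and produces a law $P^\circ$ on $\{\pm w\}$ with mean $m$. The minimizer of $\mathbb E_{P^\circ}\ell$ is $\theta^\circ=Lm/\lambda$. Since $L\theta^\circ=ka/2$,
$$\ell(\theta^\circ;x)-\frac\lambda2(\theta^\circ)^2=\frac k2\,x(x-a)\le\frac{kw}2|x-a|,$$
with equality at $x=\pm w$. Every $P$ in the ball satisfies
$$\mathbb E_P|x-a|\le(1-p_1)w+\rho=w-\frac{am}w=\mathbb E_{P^\circ}|x-a|.$$
So $(\theta^\circ,P^\circ)$ is a saddle point, and $\theta_R(Q_1)=Lm/\lambda$. By (4), the risk is at least $L^2m^2/(16\lambda)$. This proves (b), because $\rho\varepsilon=\sqrt{D\rho/T}$. ∎

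### A.2 Proof of Lemma 1

Integrating the Lipschitz condition of Assumption 2 along the segment from $\theta$ to $\theta'$ shows that
$$x\mapsto\ell(\theta';x,y)-\ell(\theta;x,y)\quad\text{is }L\|\theta-\theta'\|\text{-Lipschitz}.\tag{5}$$
Let $\chi_\theta(q)=\ell(\theta;x+q,y)-\gamma\|q\|$, and let $v_t=v+t(u-v)$ for $t\in(0,1)$. The concave function $\chi_\theta$ is maximized at $u$, so $\chi_\theta(v_t)\ge\chi_\theta(v)$. Optimality of $v$ and (5) give
$$(\gamma'-\gamma)(\|v_t\|-\|v\|)\ge\chi_{\theta'}(v_t)-\chi_{\theta'}(v)\ge-tL\|\theta-\theta'\|\,\|u-v\|.$$
If $v\ne0$, divide by $t$ and let $t\downarrow0$ to obtain
$$\langle v,v-u\rangle\le\eta\|v\|\,\|u-v\|.$$
This is trivially true for $v=0$. Now substitute $2\langle v,v-u\rangle=\|v\|^2-\|u\|^2+\|u-v\|^2$ and complete the square. ∎

We record some consequences. Strict concavity makes $u$ unique, hence continuous by the maximum theorem. By Lemma 1 with $\eta=0$, its norm is nonincreasing in $\gamma$, and it vanishes for $\gamma\ge B$. So $R(\theta,\cdot)$ and $\hat R$ are continuous, nonincreasing and zero at $B$. In particular,
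$$\gamma(\theta,r):=\min\{\gamma\ge0:R(\theta,\gamma)\le r\}$$
is a multiplier for $(\theta,r)$. For any multiplier $\gamma$ for $(\theta,r)$, the law of $(x+u,y)$ is in the ball of radius $r$, and $\gamma(r-R(\theta,\gamma))=0$. Weak duality then gives
$$F_r(\theta)=H_r(\theta,\gamma)=\mathbb E_Q\,\ell(\theta;x+u,y).\tag{6}$$

### A.3 Proof of Lemma 2

Let $r<r'$ and fix $\theta$. Let $u$ and $u'$ be the perturbations at $\gamma(\theta,r)$ and $\gamma(\theta,r')$. If these multipliers coincide, then $u=u'$. Otherwise $\gamma(\theta,r)>\gamma(\theta,r')\ge0$, so $\mathbb E\|u\|=r$ and $\mathbb E\|u'\|\le r'$. Lemma 1 gives $\|u-u'\|^2\le(\|u'\|-\|u\|)(\|u'\|+\|u\|)$. By Cauchy–Schwarz,
$$\big(\mathbb E\|u-u'\|\big)^2\le\big(\mathbb E\|u'\|-\mathbb E\|u\|\big)\big(\mathbb E\|u'\|+\mathbb E\|u\|\big)\le r'^2-r^2.$$
By (6), the perturbed laws are worst-case distributions at $\theta$. Thus $\mathbb E\nabla_\theta\ell(\theta;x+u,y)$ and $\mathbb E\nabla_\theta\ell(\theta;x+u',y)$ are subgradients of $F_r$ and $F_{r'}$ at $\theta$. They differ by at most $L\sqrt{r'^2-r^2}$. This holds at every $\theta$, and integrating along segments proves the claim. ∎

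### A.4 Proof of Lemma 3

The case $\theta=\theta_1$ is trivial. Otherwise let $\Delta=L\sqrt{2/\varepsilon}\,\|\theta-\theta_1\|$. Lemma 1 with $\eta^2=\varepsilon/2$ gives, for all $\gamma\ge0$,
$$R(\theta_1,\gamma)\ge(1-\tfrac\varepsilon2)R(\theta,\gamma+\Delta),\qquad R(\theta,\gamma)\ge(1-\tfrac\varepsilon2)R(\theta_1,\gamma+\Delta).\tag{7}$$
Let $\gamma^\circ=\gamma(\theta,r_0)$. There are three cases.

- If $|\gamma^\circ-\gamma_0|\le\Delta$, take $\gamma=\gamma^\circ$ and $r=r_0$.
- If $\gamma^\circ>\gamma_0+\Delta$, take $\gamma=\gamma_0+\Delta$ and $r=R(\theta,\gamma)$. Monotonicity and (7) give $r_0\le r\le r_0/(1-\varepsilon/2)\le(1+\varepsilon)r_0$.
- If $\gamma^\circ<\gamma_0-\Delta$, take $\gamma=\gamma_0-\Delta$ and $r=R(\theta,\gamma)$. Here $\gamma_0>0$, so $R(\theta_1,\gamma_0)=r_0$. Monotonicity and (7) give $(1-\varepsilon/2)r_0\le r\le r_0$. ∎

### A.5 Proof of Theorem 2

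Let $\psi$ be the rate claimed in the part under consideration. We show that every epoch satisfies
$$\mathbb E\,\mathcal E(\bar\theta)\le\tfrac14\,\mathbb E\,\mathcal E(\theta_1)+C_1\psi(n)\tag{8}$$
for a universal $C_1\ge1$. This suffices. By (2), the output of the first epoch has excess risk at most $2\psi(1)$. Since $\psi(n/2)\le2\psi(n)$, induction gives $\mathbb E\,\mathcal E(\bar\theta)\le2C_1\psi(n)$ after the epoch of length $n$. The last epoch has $n>T/8$, so $\psi(n)\le8\psi(T)$. For $T<4$, use (2) directly.

Fix an epoch. Write $\varepsilon=\varepsilon_n$, $s_t=\|\theta_t-\theta_R\|$, $d_t=\|u_t\|$ and $g_t=\nabla_\theta\ell(\theta_t;x_t+u_t,y_t)$. Let $\mathbb E_t$ denote expectation given everything before $\xi_t$ is drawn. Convexity and (2) give
$$\mathcal E(\bar\theta)\le\frac1n\sum_{t=1}^n\mathcal E(\theta_t),\qquad\frac{s_1^2}{\alpha n}\le\frac{\mathcal E(\theta_1)}{32}.\tag{9}$$

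**Step 1: Plain epochs.** Nonexpansiveness of the projection and strong convexity give
$$\mathbb E_t\frac{s_{t+1}^2}\alpha\le\frac{s_t^2}\alpha-2\big[F_0(\theta_t)-F_0(\theta_R)\big]-\lambda s_t^2+\alpha G^2.$$
The function $F_\rho-F_0$ is a supremum of the $L\rho$-Lipschitz functions $\mathbb E_P\ell-\mathbb E_Q\ell$. So the bracket is at least $\mathcal E(\theta_t)-L\rho s_t$. Use $2L\rho s_t-\lambda s_t^2\le L^2\rho^2/\lambda$, sum over $t$, and apply (9):
$$\mathbb E\,\mathcal E(\bar\theta)\le\frac{\mathbb E\,\mathcal E(\theta_1)}{64}+\frac{32G^2}{\lambda n}+\frac{L^2\rho^2}{2\lambda}.$$
This proves (8) for part (c). It also proves (8) for the plain epochs of both versions, since these are run only when $L^2\rho^2/\lambda\le\psi(n)$.

**Step 2: One augmented update.** Let $\gamma\ge0$ be determined before $\xi_1$ is drawn, and define
$$V_t=\frac{s_t^2}\alpha+\frac{(\gamma_t-\gamma-\beta D/2)^2}\beta.$$
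Nonexpansiveness of the two projections gives
$$V_{t+1}\le V_t-2\langle g_t,\theta_t-\theta_R\rangle-2(\rho-d_t)(\gamma_t-\gamma)+\alpha G^2+\beta\big[D(\rho-d_t)+(\rho-d_t)^2\big].$$
The last bracket is at most $2D\rho$, because $d_t^2\le Dd_t$ and $\rho\le D$. This is the purpose of the shift $\beta D/2$.

The perturbation $u_t$ is optimal at $(\theta_t,\gamma_t)$ and feasible at $(\theta_R,\gamma)$. With strong convexity, this gives
$$\mathbb E_t\big[\langle g_t,\theta_t-\theta_R\rangle+(\rho-d_t)(\gamma_t-\gamma)\big]\ge H_\rho(\theta_t,\gamma_t)-H_\rho(\theta_R,\gamma)+\frac\lambda2s_t^2.$$
Therefore
$$\mathbb E_tV_{t+1}\le V_t-2\big[H_\rho(\theta_t,\gamma_t)-H_\rho(\theta_R,\gamma)\big]-\lambda s_t^2+\alpha G^2+2\beta D\rho.\tag{10}$$

**Step 3: Uncalibrated epochs.** Take $\gamma\in[0,B]$ attaining (3) at $\theta_R$. The bracket in (10) is then at least $\mathcal E(\theta_t)$. The rule for choosing this epoch and $B\ge L^2D/\lambda$ imply $\varepsilon\le1$, that is, $D\le n\rho$. Hence
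$$V_1\le\frac{s_1^2}\alpha+\frac{2B^2}\beta+\frac{n\beta D\rho}2.$$
Summing (10) and applying (9) gives
$$\mathbb E\,\mathcal E(\bar\theta)\le\frac{\mathbb E\,\mathcal E(\theta_1)}{64}+\frac{32G^2}{\lambda n}+\frac94B\sqrt{\frac{D\rho}n}.$$
This is (8), which completes part (b).

**Step 4: Accuracy of the calibration.** Now let the epoch be calibrated, so $\varepsilon\le1$. Condition on $\theta_1$ and write $R=R(\theta_1,\cdot)$. Put $r_0=R(\hat\gamma)$ if $\hat\gamma>0$, and $r_0=\max\{\rho,R(0)\}$ otherwise. Then $\hat\gamma$ is a multiplier for $(\theta_1,r_0)$. Fix $h>0$.

- If $r_0>\rho+h$, then $R(\hat\gamma)>\rho+h$. This can occur only if there is a nonrandom $\gamma_+$ with $R(\gamma_+)=\rho+h$. It forces $\hat\gamma<\gamma_+$, and so $\hat R(\gamma_+)\le\rho=R(\gamma_+)-h$.
- If $r_0<\rho-h$, then $h<\rho$, $\hat\gamma>0$ and $\hat R(\hat\gamma)=\rho$. The nonrandom point $\gamma_-=\gamma(\theta_1,\rho-h)$ is at most $\hat\gamma$, and so $\hat R(\gamma_-)\ge\rho\ge R(\gamma_-)+h$.

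In each case, an average of $n$ i.i.d. variables in $[0,D]$ deviates from its mean by at least $h$. The mean is at most $\rho+h$, so each variable has variance at most $D(\rho+h)$. Bernstein's inequality gives
$$\Pr(|r_0-\rho|>h)\le2\exp\Big(-\frac{nh^2}{2D(\rho+h)+2Dh/3}\Big).$$
For $h=q\rho\varepsilon$, the right side is at most $2\exp(-q^2/(3+3q))$. Integrating this tail yields $\mathbb E(r_0-\rho)^2\le C\rho^2\varepsilon^2$.

Apply Lemma 3 with $\gamma_0=\hat\gamma$ and $\theta=\theta_R$. It gives a radius $r$ and a multiplier $\gamma$ for $(\theta_R,r)$, both determined before $\xi_1$ is drawn. Since $|r-\rho|\le2|r_0-\rho|+\rho\varepsilon$, they satisfy
$$(\gamma-\hat\gamma)^2\le\frac{2L^2s_1^2}\varepsilon,\qquad\mathbb E(r-\rho)^2\le C\rho^2\varepsilon^2,\qquad\mathbb E|r^2-\rho^2|\le C\rho^2\varepsilon.\tag{11}$$

**Step 5: Calibrated epochs.** Use this $\gamma$ in (10). By (3), (6) and Lemma 2,
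$$\begin{aligned}H_\rho(\theta_t,\gamma_t)-H_\rho(\theta_R,\gamma)&=H_r(\theta_t,\gamma_t)-H_r(\theta_R,\gamma)-(r-\rho)(\gamma_t-\gamma)\\&\ge F_r(\theta_t)-F_r(\theta_R)-|r-\rho|\,|\gamma_t-\gamma|\\&\ge\mathcal E(\theta_t)-Ls_t\sqrt{|r^2-\rho^2|}-|r-\rho|\,|\gamma_t-\gamma|.\end{aligned}$$
Young's inequality and $(\gamma_t-\gamma)^2\le2\beta V_t+\beta^2D^2/2$ bound the two error terms:
$$2Ls_t\sqrt{|r^2-\rho^2|}\le\lambda s_t^2+\frac{L^2}\lambda|r^2-\rho^2|,$$
$$2|r-\rho|\,|\gamma_t-\gamma|\le2n\beta(r-\rho)^2+\frac{V_t}n+\frac{\beta D^2}{4n}.$$

Let $A=L^2\rho^2\varepsilon/\lambda$, which is the second term of $\psi_{\rm con}(n)$. Since $D=n\rho\varepsilon^2$, we have
$$\beta D\rho=n\beta\rho^2\varepsilon^2=64A,\qquad\beta D^2/n\le64A.$$
Taking expectations in (10) and using (11) gives
$$\mathbb EV_{t+1}\le\Big(1+\frac1n\Big)\mathbb EV_t-2\,\mathbb E\,\mathcal E(\theta_t)+\alpha G^2+CA.$$
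Divide by $(1+1/n)^t\in[1,3]$ and sum over $t\le n$:
$$\frac23\sum_{t=1}^n\mathbb E\,\mathcal E(\theta_t)\le\mathbb EV_1+n(\alpha G^2+CA).$$

The bisection tolerance, (11) and $\beta=\alpha L^2/\varepsilon$ give
$$V_1\le\frac{s_1^2}\alpha+\frac{2(\gamma-\hat\gamma)^2}\beta+2\beta D^2\le\frac{5s_1^2}\alpha+CnA.$$
With (9), we conclude that
$$\mathbb E\,\mathcal E(\bar\theta)\le\frac{15}{64}\,\mathbb E\,\mathcal E(\theta_1)+\frac{96G^2}{\lambda n}+CA.$$
This is (8), which completes part (a). ∎

### A.6 Proof of Proposition 1

Take $u$ and $v$ as in Lemma 1, and put $s=\|\theta-\theta'\|$. Let $g=\nabla_x\ell(\theta;x+u,y)$ and $g'=\nabla_x\ell(\theta';x+v,y)$. The optimality conditions give $\langle g,u\rangle=\|g\|\|u\|$ and $\langle g',v\rangle=\|g'\|\|v\|$. By (5) and the nonempty interior, $\nabla_x\ell$ is $L$-Lipschitz in $\theta$. Strong concavity and Cauchy–Schwarz yield
$$\mu\|u-v\|^2-Ls\|u-v\|\le\langle g'-g,u-v\rangle\le(\|g'\|-\|g\|)(\|u\|-\|v\|).\tag{12}$$
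Moreover, $\|g'-g\|\le M\|u-v\|+Ls$.

If $s=0$, then $\|u\|\ge\|v\|$, and (12) gives $\|u-v\|\le K(\|u\|-\|v\|)$. The proof of Lemma 2 then shows that $F_r-F_{r'}$ is $KL|r-r'|$-Lipschitz.

If $s>0$ and $\|v\|>\|u\|$, then $\|g'\|=\gamma'>\gamma\ge\|g\|$. So (12) gives $\mu\|u-v\|\le Ls$, and hence $\gamma'-\gamma\le(K+1)Ls<3KLs$. Consequently (7) holds with $\Delta=3KLs$ and with $1$ in place of $1-\varepsilon/2$. The proof of Lemma 3 then gives $r=r_0$ and $|\gamma-\gamma_0|\le3KLs$.

Repeat Step 5 of Appendix A.5 with these two bounds and with
$$A=\frac{K^2L^2\rho^2\varepsilon^2}\lambda=\frac{K^2L^2D\rho}{\lambda n}.$$
Three estimates change. The term $L^2|r^2-\rho^2|/\lambda$ becomes $K^2L^2(r-\rho)^2/\lambda$, whose mean is at most $CA$. The new step size gives $\beta D^2/n\le\beta D\rho=n\beta\rho^2\varepsilon^2=320A$. Finally, $2(\gamma-\hat\gamma)^2/\beta\le18s_1^2/(5\alpha)\le4s_1^2/\alpha$.

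Thus calibrated epochs satisfy (8) with $\psi(n)=G^2/(\lambda n)+A$. Plain epochs do too, since $\varepsilon>1$ implies $L^2\rho^2/\lambda\le A$. The induction is unchanged. ∎

## Appendix B. Proofs for Section 4.3

### B.1 Proof of Proposition 2

Let $\tau=\varepsilon_T/4$, $p_\pm=(1\pm\tau)\rho/(D-\rho)$ and $\delta=\tau\rho/2$. Let $Q_\pm$ put mass $p_\pm$ at $(w,0)$ and the remaining mass at $(\rho/2,0)$. Then
$$\mathbb E_{Q_\pm}\|x\|=\mathbb E_{Q_\pm}x_1=\rho\pm\delta,\qquad\mathrm{KL}(Q_-\|Q_+)\le\frac{8\tau^2\rho}D=\frac1{2T}.$$

Write $H^\pm$ for the two dual objectives. Perturbing every point to the origin shows that $H^\pm(\theta,\gamma)\ge\mp\gamma\delta$. Also $H^-(0,0)=0$. Since $\ell(0;x')-b\|x'-x\|\le-bx_1$ for all $x'$, we have $H^+(0,b)\le-b\delta$.

At every $(\theta,\gamma)$, the two dual gaps therefore sum to at least $\gamma\delta+(b-\gamma)\delta=b\delta$. By (4), their average expectation is at least
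$$\frac{b\delta}4=\frac B{128}\sqrt{\frac{D\rho}T}.$$
This bound holds with the same pair $Q_\pm$ in each of the $T$ online rounds. Summing over the rounds proves the regret bound. ∎

### B.2 Proof of Corollary 3

For the upper bound, fix the strict concavity adjustment, if one is needed, using the horizon $T$. The runs of Algorithm 1 for different sample budgets are then prefixes of one another. In round $t$, play the output for budget $t-1$. Use (2) in the first round, and sum the bound of Theorem 2(a) over the others.

For the lower bound, the uniform prior of Appendix A.1 gives expected excess risk at least $G^2/(12\lambda(t+1))$ in round $t$. Summing gives the logarithmic term. If $T\ge D/\rho$, the pair in part (a) of Appendix A.1, chosen for horizon $T$, satisfies (4) in every round. Summing gives $L^2\sqrt{D\rho^3T}/(1600\lambda)$. If $T<D/\rho$, then $L^2\sqrt{D\rho^3T}/\lambda\le G^2/\lambda$, so the logarithmic term already dominates. ∎
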